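# DEPENDENT TRAINING SEQUENCES AS REORDERED I.I.D. SEQUENCES

Claude

*Autonomous unpublished manuscript*

We determine which stationary ergodic sequences are i.i.d. sequences read in a different order, the displacements being random and stationary. This is the case if and only if an arbitrarily small fraction of the observations can be erased so that the relative entropy with respect to independent sampling grows at most linearly. No mixing is required. The condition holds whenever the present has a conditional density given the past. For finite-order Markov sequences and for absolutely regular sequences, it amounts to absolute continuity of the finite-dimensional distributions with respect to products of the marginal. For Gaussian sequences, it amounts to positivity of the spectral density almost everywhere. Under the condition, limit theorems transfer from the i.i.d. case to all symmetric statistics that are uniformly insensitive to $o(n)$ changes of the sample. With random breaking of distance ties, nearest neighbor rules then have their i.i.d. asymptotic risk almost surely.

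*AMS subject classifications.* Primary 60G10, 62H30; secondary 60G55, 62G20.

*Key words and phrases.* Coupling, ergodic training sequences, nearest neighbor classification, Poisson embedding, relative entropy.

## 1. Introduction and model.

In pattern recognition one predicts a class $Y\in M=\{1,\dots,m\}$ from a pattern $X\in\mathbb R^d$. The distribution $\mu$ of $(X,Y)$ has to be learned from training observations $Z_t=(X_t,Y_t)$, $t=1,\dots,n$. These have distribution $\mu$ and are jointly independent of $(X,Y)$. Most of the theory also takes them to be independent of each other.

Holst and Irle (2001) expected this theory to survive suitable dependence, and confirmed it for the risk of nearest neighbor rules. Their proof compares the dependent sample with an i.i.d. one. It uses two properties of the rule: it ignores the order of the sample, and it hardly reacts when $o(n)$ observations are changed. We show that behind this comparison lies an exact representation of the dependent sequence, and we characterize the stationary ergodic sequences that admit it.

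### 1.1. *Nearest neighbor classification.*

Give the test pattern and the training patterns independent uniform marks $U,U_1,U_2,\dots$ in $[0,1)$. From a test point $q=(x,u)$, rank the training observations lexicographically by
$$\bigl(\|X_t-x\|,\ (U_t-u)\bmod 1\bigr),$$
the norm being Euclidean. Equal distances are thus ordered at random, as in the fair allocation of Holst and Irle.

Let $\hat\eta_n(q)\in\mathbb R^m$ be the vector of class proportions among the first $k_n\le n$ observations in this ranking. The $k_n$-NN rule selects a class of largest proportion, with a fixed, possibly randomized, convention for tied votes. Its error probability, given the training sample and its marks, is denoted by $L_n$.

Let $\eta(x)$ be the vector of posterior class probabilities and $R^*$ the Bayes risk. For an $\mathbb R^m$-valued function $f$ of the test point put $\|f\|_1=E\sum_y|f_y(X,U)|$.

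### 1.2. *The i.i.d. case.*

Let $R_k$ be the error probability of a vote among $k$ classes which, given $X$, are drawn from $\eta(X)$ independently of each other and of $Y$. The following is due to Cover and Hart (1967), Stone (1977) and Devroye (1981). See Devroye, Györfi and Lugosi (1996), Chapters 5 and 6, and Holst and Irle (2001), Theorem 1.1.

**THEOREM 1.1.** *Let the training sequence be i.i.d., with $\mu$ arbitrary.*

(i) *If $k_n=k$ is fixed, then $EL_n\to R_k$.*

(ii) *If $k_n\to\infty$ and $k_n/n\to0$, then $E\|\hat\eta_n-\eta\|_1\to0$.*

### 1.3. *Dependent models.*

From now on $Z=(Z_t)_{t\in\mathbb Z}$ is a stationary ergodic sequence in a Polish space $\mathsf E$, with marginal distribution $\mu$. Probability spaces are enlarged when necessary. We write $[n]=\{1,\dots,n\}$ and $Z_{[n]}=(Z_1,\dots,Z_n)$.

**DEFINITION 1.1.** A *scheme* for $Z$ consists of an i.i.d. sequence $W=(W_t)_{t\in\mathbb Z}$ with marginal $\mu$ and a random bijection $\sigma$ of $\mathbb Z$ such that $(Z_t,W_t,\sigma(t)-t)_{t\in\mathbb Z}$ is stationary. We call $Z$ *reordered i.i.d.* if there is a scheme with
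$$Z_t=W_{\sigma(t)}\quad\text{for all }t,\text{ almost surely.}$$

In such a representation no observation is added, lost or perturbed. The distance by which an observation moves has the same distribution at all times.

Our criterion uses erasures. Adjoin an isolated point $*$ to $\mathsf E$ and put
$$\bar{\mathsf E}=\mathsf E\cup\{*\},\qquad\bar\mu=\tfrac12(\mu+\delta_*).$$
For a set $S$ of times, let $Z^S_t=Z_t$ if $t\in S$ and $Z^S_t=*$ otherwise. Let $D(V\|Q)$ be the relative entropy of the distribution of $V$ with respect to $Q$.

**DEFINITION 1.2.** The *defect* $\operatorname{def}(Z)$ is the infimum of all $\varepsilon\in[0,1]$ with the following property. For some $C<\infty$ and infinitely many $n$, there is a random set $S\subset[n]$, which may depend on $Z$, such that
$$E|S|\ge(1-\varepsilon)n\qquad\text{and}\qquad D(Z^S_{[n]}\|\bar\mu^n)\le Cn.\tag{1.1}$$

The constant $C$ may be arbitrarily large, so (1.1) does not ask the dependence to be weak.

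Our main result, Theorem 2.1, says that *$Z$ is reordered i.i.d. if and only if $\operatorname{def}(Z)=0$*. In general, $1-\operatorname{def}(Z)$ is the supremum of the fractions of observations that schemes can reproduce. Section 3 derives the statistical consequences. Section 4 evaluates the criterion for several classes of models, including the conditionally independent model of Holst and Irle when its class sequence is stationary and ergodic. Their nonstationary case is not treated here.

We close this section with related work. Consistency under dependence has mostly been established one procedure at a time; see Györfi (1981) for ergodic sequences with conditional densities, Irle (1997), Ryabko (2006) and Steinwart, Hush and Scovel (2009). Nobel (1999) showed that no classification rule is consistent for all ergodic sequences. General reductions to independence usually rest on the coupling of Berbee (1979), which concerns well-separated observations or blocks of an absolutely regular sequence; Habib and Shihab (2026) give a recent transfer theorem for spaced subsamples.

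The closest earlier result is that of Neumann (1998). Under quantitative weak dependence assumptions, he couples a sample with an i.i.d. one so that, with high probability, the two sets differ in $O(\sqrt n\log n)$ points in a bounded rectangle. Tsirelson (2006) identifies certain random countable sets with unordered infinite i.i.d. samples, a setting in which time is discarded. Total variation comparisons of unordered samples are given by de Bernardini, Gallesco and Popov (2018) for Markov chains close to independence, and by Han and Niles-Weed (2024) for permutation mixtures.

Our proof borrows two ideas. The first is the embedding of a sequence with conditional densities in a Poisson process. It goes back to time changes such as Papangelou's (1972), and appears in Neumann (1998), Tsirelson (2006) and the soft local times of Popov and Teixeira (2015). The second is the bracket matching of Meshalkin (1959); see Holroyd, Pemantle, Peres and Schramm (2009), and Last, Mörters and Thorisson (2014) for a continuous version. We use it to make the embedding stationary and exhaustive. We then apply the embedding in infinitely many layers, which removes the need for conditional densities and leads to a necessary and sufficient condition.

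## 2. The reordering theorem.

We use standard properties of relative entropy [see Polyanskiy and Wu (2025)]: convexity, data processing, the chain rule, superadditivity for product reference measures, weak lower semicontinuity, and continuity along increasing $\sigma$-fields. A *factor* of a stationary sequence is a sequence obtained by applying one measurable function to all its shifts.

The first three lemmas lead from (1.1) to conditional densities.

**LEMMA 2.1.** (i) *Let $V$ be a random element and $J$ a random variable with at most $N$ values. Let $Q,Q'$ be probability measures. Suppose that, for each value $j$, the measurable map $\psi_j$ carries $Q$ to a measure bounded by $aQ'$. Then*
$$D(\psi_J(V)\|Q')\le D(V\|Q)+\log(aN).$$

(ii) *If $V$ takes values in $\bar{\mathsf E}^n$ and $S_1,\dots,S_j$ are disjoint random subsets of $[n]$, then*
$$D\bigl((V^{S_1},\dots,V^{S_j})\,\|\,\bar\mu^{jn}\bigr)\le D(V\|\bar\mu^n)+n\log\bigl((j+1)2^j\bigr).$$

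PROOF. Let $V_j$ have the distribution of $V$ given $J=j$. With $I$ denoting mutual information,
$$\sum_jP(J=j)D(V_j\|Q)=D(V\|Q)+I(V;J)\le D(V\|Q)+\log N.\tag{2.1}$$
Data processing gives $D(\psi_j(V_j)\|Q')\le D(V_j\|Q)+\log a$, and (i) follows by convexity.

For (ii), take $J=(S_1,\dots,S_j)$, which has at most $(j+1)^n$ values. Since $\delta_*\le2\bar\mu$, we may use $a=2^{jn}$. □

**LEMMA 2.2.** *If $\varepsilon>\operatorname{def}(Z)$, there is a random set $S\subset\mathbb Z$ such that $(Z_t,1_S(t))_t$ is stationary and ergodic,*
$$P(0\notin S)\le\varepsilon\qquad\text{and}\qquad\sup_k k^{-1}D(Z^S_{[k]}\|\bar\mu^k)<\infty.$$

PROOF. Let $\mathcal J$ be the set of shift-invariant distributions on $(\mathsf E\times\{0,1\})^{\mathbb Z}$ whose first marginal is the distribution of $Z$. It is convex and weakly compact. For $Q\in\mathcal J$ put
$$e(Q)=Q(0\notin S),\qquad h(Q)=\sup_kk^{-1}D(Z^S_{[k]}\|\bar\mu^k),$$
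the relative entropies being computed under $Q$. The function $h$ is lower semicontinuous. By superadditivity the supremum is a limit, so convexity and (2.1) show that $h$ is affine.

Choose $\varepsilon'<\varepsilon$ and $C>0$ such that (1.1) holds with $\varepsilon'$, for sets $S_n$ and infinitely many $n$. Shift $(Z,S_n)$ by an independent uniform element of $[n]$. The resulting distributions are tight, and each is within $1/n$ of its shift in total variation. A weak limit point $Q_0$ therefore belongs to $\mathcal J$, and $e(Q_0)\le\varepsilon'$.

Fix $k$. The relative entropy of $Z^{S_n}_{[n+k]}$ is at most $Cn+k\log2$. The $n$ windows of length $k$ starting in $[n]$ fall into $k$ families of disjoint windows. By superadditivity and convexity, a uniformly chosen window has relative entropy at most $k(Cn+k\log2)/n$. Lower semicontinuity gives $h(Q_0)\le C$.

Hence the minimum over $\mathcal J$ of $e+(\varepsilon-\varepsilon')h/C$ is at most $\varepsilon$. The minimizers form a nonempty compact face of $\mathcal J$. By the Krein–Milman theorem, one of them is an extreme point of $\mathcal J$. It is ergodic, because conditioning on an invariant event of positive probability leaves the ergodic distribution of $Z$ unchanged. □

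**LEMMA 2.3.** *Let $(A_t,B_t)_t$ be stationary with values in a product of Polish spaces. Suppose that, for probability measures $\alpha,\kappa$ and all $n$,*
$$D\bigl((A_{[n]},B_{[n]})\,\|\,\alpha^n\otimes\kappa^n\bigr)\le Cn.$$
*Then the conditional distribution of $B_0$, given all of $A$ and $(B_s)_{s<0}$, is almost surely absolutely continuous with respect to $\kappa$.*

PROOF. By the chain rule,
$$\sum_{t=1}^nE\,D\bigl(P(B_t\in\cdot\mid A_{[n]},B_{[t-1]})\,\|\,\kappa\bigr)\le Cn.$$
By convexity and stationarity, each term with $k<t\le n-k$ is at least
$$d_k=E\,D\bigl(P(B_0\in\cdot\mid A_{-k},\dots,A_k,B_{-k},\dots,B_{-1})\,\|\,\kappa\bigr).$$
Letting $n\to\infty$ gives $d_k\le C$. As $k\to\infty$, $d_k$ increases to the expected relative entropy of the conditional distribution in the statement, which is therefore finite. □

The next lemma describes a stack. Material arrives continuously at unit rate. At each integer time $t$ an amount $b_t$ is removed, the most recent material first. Then $a(t,v)$ below is the arrival time of the material at depth $v$ just before time $t$.

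**LEMMA 2.4.** *Let $(b_t)$ be stationary, ergodic and nonnegative, with mean $1$. For $t\in\mathbb Z$ and $v>0$ put*
$$a(t,v)=\sup\Bigl\{u<t:\ t-u-\sum_{u<s<t}b_s\ge v\Bigr\}\in[-\infty,t).$$
*Almost surely the following hold.*

(i) *$a(t,v)$ is finite whenever $v<b_t$.*

(ii) *For all measurable $\gamma\ge0$ with $\gamma(-\infty)=0$,*
$$\int_0^\infty\gamma(a(t,v))\,dv\le\int_{\mathbb R}\gamma(u)\,du\quad\text{for each }t,\qquad\sum_t\int_0^{b_t}\gamma(a(t,v))\,dv=\int_{\mathbb R}\gamma(u)\,du.$$

(iii) *For all $n$,*
$$\sum_{t=1}^n\int_0^{b_t}1\{a(t,v)<0\}\,dv=\max_{0\le k\le n}\sum_{t=1}^k(b_t-1).$$

PROOF. Let $H$ be the right-continuous function with $H(0)=0$, slope $1$ between integers, and $H(t)=H(t-)-b_t$ at integers. With $\ell=H(t-)-v$ we have
$$a(t,v)=\sup\{u<t:H(u)\le\ell\}.$$

(i) Fix $c>0$, and call an integer $t$ a record if $H(r)\ge H(t)+c$ for all integers $r<t$. Between successive records $H$ falls by at least $c$. If records had positive probability, they would have positive frequency, contradicting $H(n)/n\to0$. So $\inf_{u<t}H(u)\le H(t)$ almost surely. For $v<b_t$ we have $\ell>H(t)$, which proves (i).

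(ii) Suppose $a=a(t,v)$ is finite. Since $H$ only jumps downward, $H(a)=\ell$ and $H>\ell$ on $(a,t)$. In particular $v\mapsto a(t,v)$ is injective where it is finite. For an integer $r$, on the interval of those $v$ for which $a\in[r,r+1)$,
$$a=r+H(t-)-H(r)-v.$$
The map therefore preserves Lebesgue measure, and the inequality follows.

If $v<b_t$, then $t$ is the first time after $a$ at which $H\le H(a)$. Hence the sets $\{a(t,v):0<v<b_t\}$ are disjoint for different $t$. Let $w(t,r)$ be the measure of the part of the $t$th set lying in $[r,r+1)$. Its expectation depends only on $t-r$. Using (i),
$$E\sum_tw(t,0)=E\sum_rw(0,r)=Eb_0=1.$$
Since $\sum_tw(t,0)\le1$, equality holds almost surely. So the sets cover almost all of $\mathbb R$, which gives the identity.

(iii) A pair $(t,v)$ is counted exactly when $H>\ell$ on $[0,t)$ and $H(t)<\ell$. Apart from finitely many levels, each $\ell$ between $\min_{0\le k\le n}H(k)$ and $0$ is counted once, and no other level is counted. □

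We now run one such stack for every point of the state space.

**LEMMA 2.5.** *Let $(A_t,B_t)_t$ be stationary and ergodic with values in a product of Polish spaces, and let $\nu$ be the distribution of $B_0$. Suppose that the conditional distribution of $B_0$, given all of $A$ and $(B_s)_{s<0}$, is almost surely absolutely continuous with respect to a fixed $\sigma$-finite measure. Let $(\xi_t)$ be i.i.d. standard exponential and independent of $(A,B)$.*

*Then there are real random variables $T_t<t$ such that $(T_t-t)_t$ is a factor of $(A,B,\xi)$ and*
$$\Pi=\sum_t\delta_{(B_t,T_t)}$$
*is a Poisson process with intensity $\nu(dx)\,du$, independent of $A$.*

PROOF. Take a jointly measurable conditional density and divide it by its expectation, which is a density of $\nu$. Where this expectation is $0$ or $\infty$, set the quotient equal to $1$. By shifting, we obtain conditional $\nu$-densities $p_t$ of $B_t$, with $Ep_t(x)=1$ for every $x$.

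For each $x$, the sequence $b_t(x)=\xi_tp_t(x)$ is stationary and ergodic with mean $1$. Let $a_x(t,v)$ be the corresponding map of Lemma 2.4. By Fubini's theorem, the conclusions of that lemma hold almost surely for $\nu$-almost all $x$. Define
$$T_t=a_{B_t}\bigl(t,\xi_tp_t(B_t)\bigr).$$

Let $\mathcal F_t$ be generated by $A$ and $(B_s,\xi_s)_{s\le t}$. The functions $p_t$ and $(x,v)\mapsto a_x(t,v)$ are determined by $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the pair $(B_t,\xi_t)$ has distribution $p_t(x)\nu(dx)\,e^{-s}ds$. Since also $P(\xi_t>s\mid\mathcal F_{t-1})=e^{-s}$, the substitution $v=sp_t(x)$ gives
$$E\gamma(B_t,T_t)=E\int\!\!\int_0^{b_t(x)}\gamma\bigl(x,a_x(t,v)\bigr)\,dv\,\nu(dx)\tag{2.2}$$
for all measurable $\gamma\ge0$. In particular $T_t$ is almost surely finite, by Lemma 2.4(i).

Now let $g(x,u)\ge0$ be measurable and vanish for $u\notin[-r,r]$, where $r$ is an integer. Put $\gamma=1-e^{-g}$ and $c=\iint\gamma\,d\nu\,du<\infty$. Define
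$$\varphi_t(s)=\int\gamma\bigl(x,a_x(t,sp_t(x))\bigr)p_t(x)\,\nu(dx),\qquad\Phi_t(s)=\int_0^s\varphi_t(s')\,ds'.$$
The same substitution and Lemma 2.4(ii) show that, almost surely,
$$\Phi_t(\infty)\le c\qquad\text{and}\qquad\sum_t\Phi_t(\xi_t)=c.$$
From the first of these,
$$E\bigl[e^{-g(B_t,T_t)+\Phi_t(\xi_t)}\mid\mathcal F_{t-1}\bigr]=\int_0^\infty(1-\varphi_t(s))\,e^{\Phi_t(s)-s}\,ds=1.$$
Both terms in the exponent vanish for $t\le-r$, because $a_x(t,v)<t$. The products of these exponentials over $-r<t\le n$ form a martingale bounded by $e^c$. Letting $n\to\infty$, we obtain
$$E\Bigl[\exp\Bigl(-\sum_tg(B_t,T_t)\Bigr)\Bigm|\mathcal F_{-r}\Bigr]=e^{-c}.$$
As $A$ is $\mathcal F_{-r}$-measurable, the Laplace functional of $\Pi$ given $A$ is that of the stated Poisson process. □

For later use we note that (2.2) and Lemma 2.4(iii) give
$$\sum_{t=1}^nP(T_t<0)=\int E\max_{0\le k\le n}\sum_{t=1}^k\bigl(\xi_tp_t(x)-1\bigr)\,\nu(dx).\tag{2.3}$$

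We come to the main result.

**THEOREM 2.1.** *Let $Z$ be a stationary ergodic sequence in a Polish space. Then:*

(i) *$Z$ is reordered i.i.d. if and only if $\operatorname{def}(Z)=0$.*

(ii) *The supremum of $P(Z_0=W_{\sigma(0)})$ over all schemes equals $1-\operatorname{def}(Z)$.*

PROOF. *The upper bound.* Given a scheme and $r\in\mathbb N$, let
$$S=\{t\in[n]:Z_t=W_{\sigma(t)},\ |\sigma(t)-t|\le r\}.$$
Let $J$ record $S$ and the restriction of $\sigma$ to $S$. It has at most $(2r+2)^n$ values.

We have $Z^S_{[n]}=\psi_J(W_{1-r},\dots,W_{n+r})$, where $\psi_j$ selects distinct coordinates and fills the other places with $*$. Each $\psi_j$ carries $\mu^{n+2r}$ to a measure bounded by $2^n\bar\mu^n$. By Lemma 2.1(i),
$$D(Z^S_{[n]}\|\bar\mu^n)\le n\log(4r+4).\tag{2.4}$$
Thus $\operatorname{def}(Z)\le1-P(Z_0=W_{\sigma(0)},\,|\sigma(0)|\le r)$. Letting $r\to\infty$ proves the upper bound in (ii) and the necessity in (i).

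*The lower bound in* (ii). Let $\varepsilon>\operatorname{def}(Z)$ and take $S$ from Lemma 2.2. Lemmas 2.3 and 2.5 apply with $B=Z^S$ and $A$ constant. In the resulting Poisson process, replace each $*$ by an independent draw from $P(Z_0\in\cdot\mid0\notin S)$.

This gives a Poisson process of points $(Z'_t,T_t)$ with intensity $\mu(dx)\,du$, where $Z'_t=Z_t$ for $t\in S$. Lemma 2.6 below turns it into a scheme with $P(Z_0=W_{\sigma(0)})\ge1-\varepsilon$.

*Sufficiency in* (i). Let $\operatorname{def}(Z)=0$. For each $i\ge1$ take $S^{(i)}$ from Lemma 2.2 with $\varepsilon=2^{-i}$. Realize these sets conditionally independently given $Z$, so that the joint sequence is stationary. Each pair $(Z,S^{(i)})$ is ergodic, so almost every ergodic component of the joint distribution gives all these pairs their original distributions. We work with one such component.

Put
$$G_0=\emptyset,\qquad G_j=\bigcap_{i\ge j}S^{(i)},\qquad B^j=Z^{G_j\setminus G_{j-1}}\quad(j\ge1).$$
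By the Borel–Cantelli lemma $G_j\uparrow\mathbb Z$. Hence the layers $G_j\setminus G_{j-1}$ partition $\mathbb Z$.

The first $j$ layers are disjoint subsets of $S^{(j)}$. Lemma 2.1(ii) gives constants $C_j$ with
$$D\bigl((B^1_{[n]},\dots,B^j_{[n]})\,\|\,\bar\mu^{jn}\bigr)\le C_jn\quad\text{for all }n.$$
By Lemma 2.3, $B^j_0$ has a conditional $\bar\mu$-density given its own past and the whole of $B^1,\dots,B^{j-1}$.

Let $\xi^1,\xi^2,\dots$ be independent i.i.d. standard exponential sequences, independent of everything so far. Apply Lemma 2.5 with $B=B^j$, $\xi=\xi^j$ and
$$A=A^j=(B^1,\dots,B^{j-1},\xi^1,\dots,\xi^{j-1}).$$
Adjoining the exponential sequences affects neither ergodicity nor the conditional densities. We obtain a Poisson process $\Pi_j$ independent of $A^j$. Since $\Pi_1,\dots,\Pi_{j-1}$ are functions of $A^j$, the processes $\Pi_1,\Pi_2,\dots$ are independent.

Delete all points with first coordinate $*$, and superpose what is left. The result is a Poisson process with intensity
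$$\sum_jP(Z_0\in dx,\ 0\in G_j\setminus G_{j-1})\,du=\mu(dx)\,du.$$
It has exactly one point $(Z_t,T_t)$ for each $t$, supplied by the layer containing $t$. The sequence $(Z_t,T_t-t)_t$ is stationary, and Lemma 2.6 completes the proof. □

It remains to move the Poisson times to the integers.

**LEMMA 2.6.** *Let $(Z'_t,T_t-t)_t$ be stationary, and let the points $(Z'_t,T_t)$ form a Poisson process with intensity $\mu(dx)\,du$. Then there is a factor $(W_t,\sigma(t)-t)_t$ such that $W$ is i.i.d. with marginal $\mu$, $\sigma$ is a bijection of $\mathbb Z$, and $Z'_t=W_{\sigma(t)}$ for all $t$. Moreover,*
$$\sigma(0)>T_0\qquad\text{and}\qquad P(\sigma(0)-T_0>n)\le2n^{-1/2}.$$

PROOF. Regard the times $T_t$ as opening brackets and the integers as closing brackets, and match them in the usual way. Let $N_s$ be the number of times in $(s-1,s]$. The random walk with steps $N_s-1$ is centered and nondegenerate, so it oscillates in both directions of time. Hence every bracket has a partner.

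Let $\sigma(t)$ be the partner of $T_t$, and set $W_{\sigma(t)}=Z'_t$. The construction commutes with integer shifts. The matching depends only on the set of times. Given this set, the first coordinates of the Poisson points are i.i.d. with distribution $\mu$. So $W$ is i.i.d.

The number of times in $(0,n]$ whose partner exceeds $n$ equals $\max_{0\le j\le n}\sum_{s=j+1}^n(N_s-1)$. Its expectation is at most $2\sqrt n$ by Doob's inequality. By stationarity,
$$nP(\sigma(0)-T_0>n)=E\,\bigl|\{t:T_t\in(0,n],\ \sigma(t)-T_t>n\}\bigr|\le2\sqrt n.\qquad\square$$

## 3. Transfer of i.i.d. results.

The permutation in Theorem 2.1 depends on the distribution of $Z$ and on auxiliary randomness. The applications only use its existence.

For any scheme, let $\Delta_n$ be the number of $t\in[n]$ with $\sigma(t)\notin[n]$. Stationarity gives
$$E\Delta_n=\sum_{j=1}^nP(|\sigma(0)|\ge j)=o(n).\tag{3.1}$$

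Call measurable functions $F_n:\mathsf E^n\to\mathbb R$ *stable with modulus $\omega$* if they are symmetric and changing $j$ arguments changes $F_n$ by at most $\omega(j/n)$. Here $\omega(s)\to\omega(0)=0$ as $s\to0$.

**THEOREM 3.1.** *Let $Z$ be stationary and ergodic with $\operatorname{def}(Z)=0$. There is a single i.i.d. sequence $W$ with marginal $\mu$ such that, almost surely, $Z_{[n]}$ and $W_{[n]}$ agree up to order and $o(n)$ exceptions. For all stable $F_n$,*
$$F_n(Z_{[n]})-F_n(W_{[n]})\to0\quad\text{almost surely.}$$
*If $\omega(s)=Cs$, then also $F_n(Z_{[n]})-EF_n(W_{[n]})\to0$ almost surely and in mean.*

PROOF. Use the scheme of Theorem 2.1(i). Up to order, the two samples differ in at most $\Delta_n$ places. For every $r$,
$$\Delta_n\le2r+|\{t\in[n]:|\sigma(t)-t|>r\}|.$$
By the ergodic theorem, $\limsup\Delta_n/n$ is at most the conditional probability of $|\sigma(0)|>r$ given the invariant $\sigma$-field. This tends to $0$ as $r\to\infty$, which proves the first two assertions.

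For $\omega(s)=Cs$, McDiarmid's (1989) inequality gives
$$P\bigl(|F_n(W_{[n]})-EF_n(W_{[n]})|>\varepsilon\bigr)\le2e^{-2n\varepsilon^2/C^2}.$$
The Borel–Cantelli lemma and bounded convergence give the last assertion. □

For example, the $L_1$ error of a kernel density estimate, with a probability density as kernel, is stable with $\omega(s)=2s$. If $\mu$ has a Lebesgue density and the defect is zero, the estimate is thus strongly consistent under the i.i.d. bandwidth conditions $h_n\to0$, $nh_n^d\to\infty$ of Devroye (1983).

Similarly, for $d\ge2$, the length of the shortest tour through $n$ points of $[0,1]^d$, divided by $n^{1-1/d}$, is stable with $\omega(s)=C_ds^{1-1/d}$. The theorem of Beardwood, Halton and Hammersley (1959) therefore holds at defect zero, although it fails for general stationary ergodic sequences [Arlotto and Steele (2016)].

Nearest neighbor rules become stable after a truncation. The cone argument below is Stone's; its combination with McDiarmid's inequality follows Devroye, Györfi, Krzyżak and Lugosi (1994).

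**THEOREM 3.2.** *Let the training sequence be stationary and ergodic with defect zero and arbitrary marginal $\mu$. Let distance ties be broken as in Section 1.1.*

(i) *If $k_n=k$ is fixed, then $L_n\to R_k$ almost surely.*

(ii) *If $k_n\to\infty$ and $k_n/n\to0$, then $L_n\to R^*$ almost surely.*

PROOF. Choose the marks $U_t$ independently of the scheme and carry them along with $\sigma$. The marked sequence is again reordered i.i.d., so Theorem 3.1 applies to it.

Fix $c\ge2$ and put $p=\min(1,ck_n/n)$. For a test point $q=(x,u)$ and a marked pattern $z=(x',u')$, let
$$\rho_q(z)=P(\|X-x\|<\|x'-x\|)+\bigl((u'-u)\bmod1\bigr)\,P(\|X-x\|=\|x'-x\|).$$
At a random marked pattern, $\rho_q$ is uniform on $[0,1]$. So $C_q=\{z:\rho_q(z)\le p\}$ is an initial segment of the ranking from $q$, and it has probability $p$.

We claim that, for every fixed $z$,
$$P\bigl(z\in C_{(X,U)}\bigr)\le(\gamma_d+1)p,\tag{3.2}$$
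where $\gamma_d$ depends only on $d$. Test points with $x=x'$ contribute at most $p$. Cover $\mathbb R^d\setminus\{x'\}$ by $\gamma_d$ cones with apex $x'$, in each of which any two directions form an angle less than $\pi/3$.

Suppose $x$ lies in one of these cones and $z\in C_{(x,u)}$. The open ball about $x$ of radius $\|x-x'\|$ then has probability at most $p$. It contains every point of the cone whose distance from $x'$ is positive and at most $\|x-x'\|$. Taking such $x$ as far from $x'$ as possible, or passing to a monotone limit, shows that the cone contributes at most $p$. This proves (3.2).

Define $\tilde\eta_n(q)$ like $\hat\eta_n(q)$, with the same denominator $k_n$, but count only the neighbors that lie in $C_q$. Identical marked patterns occur with probability zero; ordering them by class makes the definition symmetric everywhere.

Replacing one observation changes $\tilde\eta_n(q)$ by at most $2/k_n$ in the sum norm. It has no effect unless the old or the new point lies in $C_q$. By (3.2), it changes $\tilde\eta_n$ by at most $4(\gamma_d+1)c/n$ in $\|\cdot\|_1$. Hence every Lipschitz functional of $\tilde\eta_n$ is stable with a linear modulus.

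One such functional is
$$\|\hat\eta_n-\tilde\eta_n\|_1=1-\|\tilde\eta_n\|_1.$$
Under i.i.d. sampling its expectation is at most $P(\operatorname{Bin}(n,p)<k_n)\le4/c$, by Chebyshev's inequality.

Let $\Psi$ have Lipschitz constant $a$, and let $\hat\eta^W_n$ be the estimate computed from $W$. Apply Theorem 3.1 to $\Psi(\tilde\eta_n)$ and to the last display. This gives
$$\limsup_n|\Psi(\hat\eta_n)-E\Psi(\hat\eta_n^W)|\le8a/c\quad\text{almost surely.}$$
Since $c$ is arbitrary, the left side is zero.

For (i), let $\Psi(f)$ be the error probability of voting according to $f$. On functions with values in $k^{-1}\mathbb Z^m$ it has Lipschitz constant $k$, so Theorem 1.1(i) gives the assertion. For (ii), take $\Psi(f)=\|f-\eta\|_1$, and use Theorem 1.1(ii) with $0\le L_n-R^*\le\|\hat\eta_n-\eta\|_1$. □

The defect also describes the effect of shuffling a data stream through a finite buffer, an operation that needs no knowledge of its distribution. Let $Z^{(r)}$ arise from $Z$ by permuting each block $\{ir+1,\dots,(i+1)r\}$ uniformly and independently. Put
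$$e_r=\inf\ \limsup_n\frac1n\sum_{t=1}^nP(Z^{(r)}_t\ne W_t),$$
the infimum being over all couplings with an i.i.d. sequence $W$ of marginal $\mu$.

**COROLLARY 3.1.** *For every stationary ergodic $Z$, we have $\lim_re_r=\inf_re_r=\operatorname{def}(Z)$.*

PROOF. Extend a coupling of $Z^{(r)}$ and $W$ so that it includes $Z$ and the block permutations. The proof of (2.4) used only injectivity and the bound $r$ on the displacements. Applied with $n$ a multiple of $r$, it gives $\operatorname{def}(Z)\le e_r$.

Conversely, take a scheme. Permute each block of $Z$ so that $Z_t$ moves to place $\sigma(t)$ whenever $t$ and $\sigma(t)$ lie in that block. Then apply a common independent uniform permutation to each block of both sequences. One resulting sequence is distributed as $Z^{(r)}$ and the other is i.i.d. Hence
$$e_r\le P(Z_0\ne W_{\sigma(0)})+E\Delta_r/r.$$
Now use (3.1) and Theorem 2.1(ii). □

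## 4. Special models.

### 4.1. *Models with densities.*

Lemma 2.5, with $B=Z$ and $A$ constant, and Lemma 2.6 give the following directly.

**THEOREM 4.1.** *Let $Z$ be stationary and ergodic. If the conditional distribution of $Z_0$ given $(Z_s)_{s<0}$ is almost surely absolutely continuous with respect to a fixed $\sigma$-finite measure, then $Z$ is reordered i.i.d.*

It suffices to verify the hypothesis after conditioning on any larger $\sigma$-field.

**EXAMPLE.** In the model of Holst and Irle, the patterns are independent given the classes, with distributions $Q_{Y_t}$. Given all classes and all earlier patterns, $Z_0$ has distribution $Q_{Y_0}\otimes\delta_{Y_0}$, which is absolutely continuous with respect to $\mu$. So Theorem 3.2 holds for every stationary ergodic class sequence and arbitrary $Q_1,\dots,Q_m$.

Theorem 4.1 also covers every stationary ergodic signal in $\mathbb R^d$ observed in independent additive i.i.d. noise with a density. The signal may, for instance, come from an irrational rotation.

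For two large classes, the reordering property is equivalent to the transfer of stable statistics. Recall that $Z$ is absolutely regular if $\beta(g)\to0$, where $\beta(g)$ is the total variation distance between the joint distribution of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge g}$ and the product of their distributions.

**THEOREM 4.2.** *Let $Z$ be stationary and ergodic, and either Markov of finite order or absolutely regular. The following are equivalent.*

(a) *$Z$ is reordered i.i.d.*

(b) *$EF_n(Z_{[n]})-\int F_n\,d\mu^n\to0$ for all stable $F_n$ with $\omega(s)=s$.*

(c) *For every $k$, the distribution of $Z_{[k]}$ is absolutely continuous with respect to $\mu^k$.*

PROOF. Theorem 3.1 shows that (a) implies (b).

Suppose (c) fails, so that $P(Z_{[k]}\in N)=a>0$ for some $\mu^k$-null set $N$. Let $nF_n$ be the largest number of disjoint ordered $k$-tuples of distinct indices whose observations form a vector in $N$. Then $F_n$ is stable with $\omega(s)=s$ and vanishes $\mu^n$-almost everywhere. But $EF_n(Z_{[n]})\ge a\lfloor n/k\rfloor/n$, so (b) fails.

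Now assume (c). In the Markov case Theorem 4.1 applies, with dominating measure $\mu$.

In the absolutely regular case, let $f$ be the $\mu^k$-density of $Z_{[k]}$. Divide time into blocks of length $k$ separated by gaps of length $g$. Berbee's (1979) coupling gives i.i.d. vectors $V_i$, each distributed as a block, such that $V_i$ differs from the $i$th block with probability at most $\beta(g)$.

Fix $c\ge1$. Write $V_i$ in the $i$th block if $f(V_i)\le c$, and write $*$ everywhere else. For $n$ a multiple of $k+g$, the resulting vector has $\bar\mu^n$-density at most $(2c)^n$. Erase also the blocks on which $V_i$ differs from $Z$. We obtain a vector of the form $Z^S_{[n]}$, with relative entropy at most $n\log(8c)$ by Lemma 2.1(ii). Thus
$$\operatorname{def}(Z)\le\beta(g)+\frac g{k+g}+P\bigl(f(Z_{[k]})>c\bigr).$$
Let $c$, then $k$, then $g$ tend to infinity, and apply Theorem 2.1. □

### 4.2. *Gaussian models.*

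Here the defect can be computed in all cases. The quantity that appears is also the complement of the information dimension rate found by Geiger and Koch (2019).

**THEOREM 4.3.** *Let $Z$ be a real stationary ergodic Gaussian sequence with mean $0$ and variance $1$. Let $f$ be the density of the absolutely continuous part of its spectral measure on $[-\frac12,\frac12]$. Then*
$$\operatorname{def}(Z)=\operatorname{Leb}\{f=0\}.$$
*In particular, $Z$ is reordered i.i.d. if and only if $f>0$ almost everywhere.*

PROOF. Let $\Gamma_s$ be the covariance matrix of $Z_s=(Z_t)_{t\in s}$, and put $b=\operatorname{Leb}\{f>0\}$. Szegő's limit theorem, in the form that allows a singular spectral component [Grenander and Szegő (1958)], gives
$$\frac1n\log\det(\mathrm{Id}+\lambda\Gamma_{[n]})\to g(\lambda):=\int\log(1+\lambda f(\theta))\,d\theta\qquad(\lambda>0).$$
By dominated convergence, $g(\lambda)/\log\lambda\to b$ as $\lambda\to\infty$. Fix $\lambda>e$.

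We have $\det(\mathrm{Id}+\lambda\Gamma_{[n]})=\sum_{s\subset[n]}\lambda^{|s|}\det\Gamma_s$. So some nonrandom $s$ satisfies
$$\lambda^{|s|}\det\Gamma_s\ge2^{-n}\det(\mathrm{Id}+\lambda\Gamma_{[n]}).$$
In particular $\det\Gamma_s\ge(2\lambda)^{-n}$, and therefore
$$D(Z^s_{[n]}\|\bar\mu^n)=n\log2-\tfrac12\log\det\Gamma_s=O(n).$$
Hadamard's inequality gives $\det\Gamma_s\le1$, whence
$$|s|\log\lambda\ge n\bigl(g(\lambda)-\log2-o(1)\bigr).$$
Letting $\lambda\to\infty$ proves $\operatorname{def}(Z)\le1-b$.

Conversely, let a random set $S$ satisfy (1.1). Let $D_s$ be the relative entropy of $Z_s$, given $S=s$, with respect to $\mu^{|s|}$. The chain rule gives $\sum_sP(S=s)D_s\le Cn$.

Put $V=\sqrt\lambda Z_{[n]}+N$, where $N$ is standard normal in $\mathbb R^n$ and independent of $(Z,S)$. Given $S=s$, the differential entropy of $Z_s$ is at least $\frac{|s|}2\log(2\pi)-D_s$. Adding independent noise does not decrease differential entropy. Subtracting the entropy $\frac{|s|}2\log(2\pi e)$ of $N_s$, we get
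$$I(Z_s;V_s\mid S=s)\ge\tfrac{|s|}2(\log\lambda-1)-D_s.$$
Consequently,
$$\begin{aligned}\tfrac12\log\det(\mathrm{Id}+\lambda\Gamma_{[n]})&=I(Z_{[n]};V)=I(Z_{[n]},S;V)\\&\ge I(Z_{[n]};V\mid S)\ge\tfrac12(1-\varepsilon)n(\log\lambda-1)-Cn.\end{aligned}$$
Divide by $n\log\lambda$. Let $n\to\infty$ along the sequence in Definition 1.2, and then let $\lambda\to\infty$. This gives $b\ge1-\varepsilon$. □

**EXAMPLE.** Let the spectral density be proportional to $e^{-1/|\theta|}$. Then $\int\log f=-\infty$, so each observation is determined by its past. The sequence is nevertheless reordered i.i.d., and the hypothesis of Theorem 4.1 is not necessary.

Now let the spectral density be $2$ on $[-\frac14,\frac14]$ and $0$ elsewhere. All finite-dimensional distributions have densities, but the defect is $\frac12$. So condition (c) of Theorem 4.2 is not sufficient for general ergodic sequences.

### 4.3. *The size of the displacements in Markov models.*

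**THEOREM 4.4.** *Let $Z$ be a stationary Markov chain with transition density $K\in L_2(\mu\otimes\mu)$ with respect to $\mu$. Suppose that its transition operator, also denoted by $K$, has spectral radius less than $1$ on the centered functions in $L_2(\mu)$.*

(i) *There is a scheme with $Z_t=W_{\sigma(t)}$ for all $t$ such that*
$$P(|\sigma(0)|>n)=O(n^{-1/2})\qquad\text{and}\qquad E\Delta_n=O(\sqrt n).$$

(ii) *Suppose that, for some bounded measurable $f$,*
$$\lim_nn^{-1}\operatorname{Var}\sum_{t=1}^nf(Z_t)\ne\operatorname{Var}f(Z_0).$$
*Then every scheme with $Z_t=W_{\sigma(t)}$ for all $t$ satisfies $\liminf E\Delta_n/\sqrt n>0$. In particular, neither $O$ in* (i) *can be replaced by $o$.*

PROOF. (i) Use the construction of Theorem 4.1, in which $p_t(x)=K(Z_{t-1},x)$. For $\mu$-almost every $x$, the function $\phi=K(\cdot,x)-1$ is centered and square integrable. Hence $\psi=\sum_{j\ge0}K^j\phi$ satisfies $\psi-K\psi=\phi$ and $\|\psi\|_2\le C\|\phi\|_2$. We have
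$$\sum_{t=1}^k\bigl(\xi_tp_t(x)-1\bigr)=\sum_{t=1}^k(\xi_t-1)p_t(x)+\sum_{t=1}^k\bigl(\psi(Z_t)-K\psi(Z_{t-1})\bigr)+\psi(Z_0)-\psi(Z_k).$$

Both sums on the right are martingales, and $E\max_{0\le k\le n}\psi(Z_k)^2\le(n+1)\|\psi\|_2^2$. By Doob's inequality, the integrand in (2.3) is at most $C'\sqrt n\,\|K(\cdot,x)\|_2$. Therefore
$$nP(T_0<-n)\le\sum_{t=1}^nP(T_t<0)=O(\sqrt n).$$
Since $T_0<\min(0,\sigma(0))$, Lemma 2.6 gives the tail bound. The bound on $E\Delta_n$ follows from (3.1).

(ii) We may take $f$ centered. The sums of $f$ over $Z_{[n]}$ and over $W_{[n]}$ differ by at most $2\|f\|_\infty\Delta_n$. After division by $\sqrt n$, both are bounded in $L_2$ and asymptotically centered normal. For the chain this follows from the martingale decomposition above with $f$ in place of $\phi$ [Gordin and Lifšic (1978)].

The limiting variances differ, so the first absolute moments have different limits. Thus $\liminf E\Delta_n/\sqrt n>0$. The statement about the tail follows from (3.1). □

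**EXAMPLE.** Consider a hidden Markov model whose classes form a stationary irreducible aperiodic chain, with transition probabilities $p_{yy'}$ and stationary distribution $\pi$. The transition density $p_{yy'}/\pi_{y'}$ of $Z$ is bounded, and part (i) applies.

With two classes and $\theta=p_{11}-p_{21}$, the indicator of a class has variance $\pi_1\pi_2$ and limiting variance $\pi_1\pi_2(1+\theta)/(1-\theta)$. So part (ii) applies unless the classes are independent. Such a training set is an i.i.d. training set with $O(\sqrt n)$ observations exchanged on average, and this order cannot be improved.
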